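# Critic Roughening in Offline Reinforcement Learning: Smooth Systems Where SCORE-Type Updates Have No Approximate Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline reinforcement learning (RL) methods such as TD3+BC and SCORE, the actor maximizes one quantity while the critics back up another. We show that this mismatch can make the updates impossible to approximate, even with unlimited data. For every discount factor we construct a deterministic $C^\infty$ system with a three-dimensional state and a scalar action. In it, bounded critics that follow $k$ hard target updates to within a small constant error must oscillate with constant amplitude at scale $2^{-\Omega(k)}$. The error is averaged over states and includes the actor's own actions. Consequently, no bounded measurable critic is an approximate fixed point, and no totally bounded class of such critics is approximately Bellman complete. This holds for one critic with a fixed behavior cloning weight. It also holds, under any annealing of that weight in $[0,1]$, for ensembles with independent targets whose reward estimates disagree. For finitely many actions and random transitions, we determine exactly which continuous backups admit the phenomenon. The results are worst-case, and they concern the accuracy of the critic rather than the return of the policy.

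## 1 Introduction

Offline RL learns a policy from a fixed dataset. Deng et al. [1] trace its main difficulty to false correlation, in which the policy favors decisions whose value has been overestimated. Pessimism removes this effect at a cost proportional to an upper bound $U$ on the critic's one-step error [2]. The resulting guarantee is useful only if $U$ can be made small.

Their algorithm, SCORE, is designed for that purpose. Its actor maximizes the minimum of a critic ensemble minus an annealed behavior cloning (BC) penalty. Each critic regresses on its own target, which contains neither the minimum nor the BC penalty. TD3+BC [3] treats the BC penalty in the same way. The convergence theorem of [1] concerns a different scheme, a regularized MDP, and takes $U$ as given.

With function approximation, the usual route to a small $U$ is *Bellman completeness*: a class of limited capacity that is nearly closed under the update [4], [5]. One would expect a large enough class to have this property when the dynamics are smooth. For the regularized MDP, a Hölder ball does.

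In this paper, we prove that for the update with the mismatch, no such class need exist.

- **Roughening.** For every $\gamma\in(0,1)$ there is a smooth deterministic system in which bounded, accurately updated critics develop oscillations at exponentially fine scales, with no loss of amplitude (Theorem 3.1). Either a fixed BC weight or persistent reward disagreement in an ensemble suffices.
- **No fixed point and no complete class.** In that system the residual of every bounded measurable actor-critic pair exceeds a constant. So does the inherent Bellman error of every totally bounded class (Corollary 3.2).
- **The boundary.** Annealing removes the floor caused by the BC penalty, but not the floor caused by independent targets. For a continuous finite-action backup $B$ with random transitions, roughening is possible exactly when $\gamma\,\mathrm{Lip}(B)>1$ (Theorem 3.4).

## 2 Preliminaries

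This section fixes the model, defines the error of an update, and introduces our measure of roughness.

### 2.1 The Offline Control Problem

A *smooth deterministic system* has states $\mathcal S=[0,1]^3$, actions $\mathcal A=[-1,1]$, a $C^\infty$ transition map $f:\mathcal S\times\mathcal A\to\mathcal S$, and a discount factor $\gamma$. Member $i$ of an ensemble of size $M$ uses a $C^\infty$ reward $r_i$, and we write $r=(r_1,\dots,r_M)$. Differences between the $r_i$ model the disagreement that resampling or reward perturbation creates.

The data are uniform on $\mathcal S\times\mathcal A$ and unlimited. The squared BC loss of an action $a$ is therefore $a^2$ plus a constant.

### 2.2 The Update and Its Error

A *critic* is a Borel function $V:\mathcal S\to\mathbb R^M$, where $V_i(s)$ stands for member $i$ evaluated at the actor's action. An *actor* $\pi$ is any measurable policy, possibly randomized. All vector norms are maximum norms unless stated otherwise.

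Let $\mathrm{std}(y)$ be the population standard deviation of the coordinates of $y$. For a penalty weight $\beta\ge0$, put $\Gamma(y)=y-\beta\,\mathrm{std}(y)\mathbf 1$. Given a target critic $V$ and a BC weight $\lambda$, define

$$
Q^V(s,a)=\Gamma\big(r(s,a)+\gamma V(f(s,a))\big),\qquad
\Lambda(s,a)=\min_iQ^V_i(s,a)-\lambda a^2 .
$$

The vector $Q^V$ is the unique solution of SCORE's critic equations $Q_i=r_i+\gamma V_i\circ f-\beta\,\mathrm{std}(Q)$, and $\Lambda$ is SCORE's actor objective. For $M=1$ these are the objectives of TD3+BC with one critic. We omit target-action noise and Q-normalization.

**Definition 2.1 (Update error).** The update from $V$ to $V'$ with actor $\pi$ has pointwise error

$$
e(s)=\big\|V'(s)-\mathbb E_{a\sim\pi(s)}Q^V(s,a)\big\|+\Big(\sup_a\Lambda(s,a)-\mathbb E_{a\sim\pi(s)}\Lambda(s,a)\Big).
$$

Its *error* is $\int_{\mathcal S}e(s)\,ds$.

The first term is evaluated at the actor's actions. If it were evaluated only on the data, a critic could make any deterministic actor look optimal by placing a spike on a null set of actions.

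### 2.3 Completeness and Roughness

A critic $V$ is an *$\varepsilon$-fixed point* if some update from $V$ to $V$ has error at most $\varepsilon$. A nonempty class $\mathcal F$ is *$\varepsilon$-complete* if every $V\in\mathcal F$ has an update to some $V'\in\mathcal F$ with error at most $\varepsilon$.

Let $\tau_h$ shift the first state coordinate by $h$ modulo one. The *roughness* of $V$ at scale $h$ is

$$
\omega(V,h)=\int_{\mathcal S}\|V(\tau_hs)-V(s)\|\,ds .
$$

Translation is continuous in $L^1$. Hence, if $\mathcal F$ is totally bounded in $L^1$,

$$
\lim_{h\to0}\ \sup_{V\in\mathcal F}\omega(V,h)=0. \tag{1}
$$

Finite classes, Hölder balls and uniformly bounded classes of finite pseudo-dimension are all totally bounded.

## 3 Critic Roughening in Offline RL

Section 3.1 explains the mechanism. Section 3.2 states the main theorem, and Section 3.3 identifies the updates that avoid it.

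### 3.1 A Motivating Example

Suppose a robot can follow the demonstrations to a state $s'$ at no reward, or take a shortcut that has BC cost $\lambda$ and total return $\lambda+\theta$. The actor compares $\gamma V(s')$ with $\theta$. The critic records either $\gamma V(s')$ or $\lambda+\theta$. An arbitrarily small *increase* of $V(s')$ can therefore *decrease* the recorded value by $\lambda$, however small $\gamma$ is.

Independent targets have the same effect without BC. The ensemble values $(0,1)$ and $(1,0)$ have the same minimum, so a tiny perturbation switches the actor between two very different records.

Combined with one chaotic map, such switches make the *exact* iterates rough. This is not enough for our purpose, because an approximate scheme may err on a small set of states at every step and use those errors to stop the cascade. We need dynamics in which disagreement between nearby states spreads faster than small errors can remove it.

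### 3.2 Theoretical Results

For a scale $\delta\in(0,1]$ we consider two settings, where $\lambda_k$ is the BC weight of update $k$.

- **Setting I (fixed BC weight).** $M=1$ and $\lambda_k=\delta$ for all $k$.
- **Setting II (independent targets).** $M\ge2$, the members' rewards differ by at most $\delta$, and the weights $\lambda_k\in[0,1]$ are arbitrary.

**Theorem 3.1 (Roughening).** Fix $\gamma\in(0,1)$, $\beta\ge0$, $M\ge1$ and $C\ge(3+2\beta)/(1-\gamma)^2$. There are constants $c>0$ and $L\in\mathbb N$ such that, for every $\delta\in(0,1]$, some smooth deterministic system in the corresponding setting has the following property. Let $V_0,\dots,V_k$ be any critics bounded by $C\delta$. If each update from $V_{i-1}$ to $V_i$ has error at most $c\delta$, then

$$
\omega(V_k,2^{-j})\ge c\delta\qquad\text{for all integers }1\le j\le k/L .
$$

Error-free updates started from $V_0=0$ always respect the bound $C\delta$.

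Theorem 3.1 allows any bounded initialization, any actors and any placement of the errors. The tolerance $c\delta$ does not shrink with $k$.

**Corollary 3.2.** In the system of Theorem 3.1, the following hold for critics bounded by $C\delta$.

1. There is no $c\delta$-fixed point.
2. No class $\mathcal F$ that is totally bounded in $L^1$ is $c\delta$-complete. Moreover, there is a number $k(\mathcal F)$ such that any $k(\mathcal F)$ consecutive updates within $\mathcal F$ include one with error above $c\delta$.
3. For $K$-Lipschitz critics, $k(\mathcal F)=O(\log(2+K/\delta))$. For ReLU networks with $D$ hidden layers of width $W$, with or without output clipping, $k(\mathcal F)=O(D\log(W+1))$.

Part 1 does not depend on the training procedure. No step size, optimizer or soft target update can bring the residual of an actor-critic pair to $c\delta$ or below.

The obstruction requires an infinite state space. With finitely many states and actions, the exact critics depend continuously on a randomized actor, so Kakutani's theorem gives an exact fixed point.

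**Consequence for uncertainty quantification.** Suppose an algorithm fits $\widehat Q_k$ to $Q^{V_{k-1}}$, maximizes the actor objective computed from $\widehat Q_k$, and obtains critics $V_k=\mathbb E_{\pi_k}\widehat Q_k$ in a class $\mathcal F$ as in part 2. Let $U$ satisfy $\|\widehat Q_k-Q^{V_{k-1}}\|\le U$ pointwise for all $k$, which is the analogue of the assumption in [1]. Then $e_k(s)\le3\sup_aU(s,a)$, so

$$
\int_{\mathcal S}\sup_aU(s,a)\,ds\ \ge\ c\delta/3 .
$$

More data cannot remove this uncertainty. A larger class only postpones the update at which it appears.

### 3.3 When Roughening Is Absent

**Backing up the actor's objective.** The following standard facts show that the mismatch is responsible, and that the order $\delta$ in Theorem 3.1 is correct.

**Proposition 3.3.** Consider any smooth deterministic system.

1. The operator
$$T^\circ V(s)=\max_a\{\min_i\Gamma(r(s,a))_i-\lambda a^2+\gamma V(f(s,a))\}$$
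maps some Hölder ball into itself and has a fixed point in that ball.
2. If the members' rewards differ by at most $\delta'$, the update of Definition 2.1 has a $(\lambda+3(1+\beta)\delta')$-fixed point.

For one critic, the worst-case residual floor is therefore $\Theta(\lambda)$, and annealing sends it to zero. For independent targets, a floor of the order of the reward disagreement remains at $\lambda=0$.

**An exact threshold.** The actor objective in Theorem 3.1 is not concave in the action. We now allow random transitions and treat continuous actor rules on finitely many actions.

A *backup* is a continuous function $B:\mathbb R^{\mathcal A}\to\mathbb R$ with

$$
B(q+t\mathbf 1)=B(q)+t,\qquad \min q\le B(q)\le\max q .
$$

Let $\mathrm{Lip}(B)\in[1,\infty]$ be its Lipschitz constant.

A *Lipschitz system* on a cube moves from $s$ to $f_j(s)$ with probability $p_j(s,a)$, for finitely many $j$, and terminates with the remaining probability. The maps $f_j$, the probabilities and the scalar reward are Lipschitz in $s$, and $|r|\le R$. Put $V_{\max}=R/(1-\gamma)$ and

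$$
TV(s)=B\Big(r(s,\cdot)+\gamma\sum_jp_j(s,\cdot)V(f_j(s))\Big).
$$

Here critics are bounded by $V_{\max}$, and the pointwise error of an update is $|V'-TV|$.

**Theorem 3.4 (Threshold).** Fix a backup $B$ and $\gamma\in(0,1)$.

1. If $\gamma\,\mathrm{Lip}(B)\le1$, then for every Lipschitz system and every $\varepsilon>0$, some Hölder ball is $\varepsilon$-complete and contains an $\varepsilon$-fixed point. If the inequality is strict, $\varepsilon=0$ is allowed.
2. If $\gamma\,\mathrm{Lip}(B)>1$, then some Lipschitz system on $[0,1]^3$ with $C^\infty$ data satisfies the roughness bound of Theorem 3.1 and all of Corollary 3.2, with $\delta=1$ and $C=V_{\max}$.

Two examples make the threshold explicit. Write $x=q_1-q_0$.

*Squared BC.* Let the critic be linear in an action $a\in[0,1]$, as in the analysis of [1], and let the behavior mean be $\bar a$. Then $B(q)=q_0+x\cdot\mathrm{clip}_{[0,1]}(\bar a+x/2\lambda)$. Where the chosen action $a$ is interior, $\partial B/\partial q_1=2a-\bar a$. Hence $\mathrm{Lip}(B)=2+|2\bar a-1|$, and roughening is possible for every $\gamma>1/2$ and every $\lambda>0$.

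*KL penalty toward a uniform behavior policy.* Here $B(q)=q_0+x/(1+e^{-x/\lambda})$. Thus $\mathrm{Lip}(B)=\max_t(\tanh t+t\,\mathrm{sech}^2t)\approx1.1997$, and the threshold is $\gamma\approx0.834$.

## 4 Related Work

Bellman completeness underlies the analysis of fitted value iteration [4] and of pessimistic offline RL [5]. Lower bounds in this area show that particular assumptions on a *given* class are insufficient [6], [7]. Corollary 3.2 concerns every totally bounded class at once. It does not contradict the theorem of [1], which treats a regularized MDP, but it shows that the two schemes can behave very differently. Independent targets were advocated in [8] as a way to preserve pessimism.

Littman and Szepesvári [9] proved convergence for nonexpansive backups, and their contraction argument underlies Theorem 3.4(1). Asadi and Littman [10] exhibited multiple fixed points and unstable learning for the Boltzmann backup. In such finite-dimensional problems fixed points still exist [11]. Simple dynamics are also known to produce complicated or fractal value functions [12], [13]. For the ordinary Bellman operator, however, discounting damps the fine scales, as in Proposition 3.3. In Theorem 3.1 it does not.

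The closest work is in game theory. Levy [14] constructed discounted stochastic games without stationary equilibria. Simon and Tomkowicz [15] constructed a three-player Bayesian game without measurable approximate equilibria, even on average. We take from them the idea of a parity recursion on a branching system. Their state is an infinite labeled tree whose two successors are independent copies of it. Lipschitz maps of a cube cannot do this, since they cannot double dimension. Our finite-dimensional argument replaces independence by expansion, combined with a translation that commutes with the dynamics. It also gives a rate of roughening along arbitrary sequences of critics.

Several tools are borrowed. Gates made from nearly indifferent decisions appear in [16], and using several thresholds to obtain a clean bit is standard in equilibrium reductions [17]. Expansion by integer matrices on a torus goes back to Margulis and to Gabber and Galil [18]. Playing a spectral gap against a continuous symmetry is in the spirit of Popa [19]. We also use the density argument of [20], Koenigs' linearization, and the counting of linear pieces from [21].

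## 5 Conclusion

When the critics do not back up what the actor maximizes, a smooth three-dimensional control problem can have no bounded approximate fixed point and no totally bounded complete class. Annealing removes the part of the obstruction due to behavior cloning. The part due to independent targets lasts as long as the members' rewards disagree.

Our systems are designed for the proof, and the constant $c$ is very small. The rate of roughening is proved for hard target updates, whereas for soft updates we prove only the absence of an approximate fixed point. We give no lower bound on the loss in return. Whether roughening occurs on common benchmarks remains open.

## Appendix A: Theoretical Analyses and Proofs

### A.1 Proof of Theorem 3.1

We state four lemmas and deduce the theorem from them. The lemmas are proved in Section A.2.

Let $\mathbb T^3=(\mathbb R/\mathbb Z)^3$, with points $x=(t,y,z)$ and uniform measure $\mathbb P$. Fix

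$$
m=192,\qquad J=32m(m+1),\qquad\alpha=1/(4J).
$$

**Lemma A.1 (Expansion).** There are nonsingular integer matrices $W_1,\dots,W_m$ whose actions on $\mathbb T^3$ commute with every $\tau_h$ and satisfy

$$
\mathbb P(E)\ge1/8\quad\Longrightarrow\quad\mathbb P(W_jx\in E\text{ for some }j)\ge4/5 .
$$

**Labels.** Let $Z(t,y,z)=(t,2^mJy,z)$ and $A_j=W_jZ$. Each $A_j$ preserves $\mathbb P$ and commutes with $\tau_h$.

The digit $\lfloor2^mJy\rfloor$ is uniform and independent of $Zx$. Use it to encode a uniformly distributed pair

$$
\xi(x)\in\{0,1\}^m,\qquad\theta(x)\in\{\tfrac14+\tfrac i{2J}:1\le i\le J\}.
$$

Both labels are unchanged by $\tau_h$. Let $b(x)=\mathbf 1\{t\ge1/2\}$. For Boolean $g$ on $\mathbb T^3$, define

$$
\mathcal Rg(x)=b(x)\oplus\bigoplus_{j=1}^m\xi_j(x)\,g(A_jx),\qquad D_g(h)=\mathbb P(g\ne g\circ\tau_h).
$$

**Lemma A.2 (Scale halving).** Suppose $\mathbb P(g'\ne\mathcal Rg)\le1/16$. Then $D_{g'}(1/2)\ge1/4$. Moreover, $D_g(h)\ge1/4$ implies $D_{g'}(h/2)\ge1/4$.

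**Fibered systems.** A *fibered system* has states $(n,x)\in[N]\times\mathbb T^3$. Each transition from $(n,x)$ leads to some $(n',x)$ or $(n',A_jx)$. Rewards and transition rules depend on $x$ only through $b,\xi,\theta$.

We identify $(n,t,y,z)$ with the point $(t,y,(n-1+z)/N)$ of the cube. This identification preserves the uniform measure and $\tau_h$. It makes the transition maps piecewise affine and the rewards piecewise constant, with finitely many polyhedral pieces.

Let $e_k$ be the pointwise error of update $k$. We say that a fibered system *runs $\mathcal R$ with delay $\ell$* if there are $\varepsilon>0$ and a Lipschitz function $X$ with the following property. Write $X_k(x)=X(V_k(1,x),\dots,V_k(N,x))$. For $k\ge2\ell$, call $x$ *$k$-good* if

- $e_i(n,x)\le\varepsilon$ for all $n$ and all $k-2\ell<i\le k$, and
- $|X_{k-\ell}(A_jx)-\theta(x)|\ge\alpha$ for all $j$.

At every $k$-good $x$ we require $X_k(x)\ge7/8$ if

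$$
b(x)\oplus\bigoplus_j\xi_j(x)\,\mathbf 1\{X_{k-\ell}(A_jx)>\theta(x)\}=1, \tag{2}
$$

and $X_k(x)\le1/8$ otherwise. This must hold for every sequence of critics in the allowed range.

**Lemma A.3 (From parity to roughness).** If a fibered system runs $\mathcal R$ with delay $\ell$, there is $c_0>0$ such that $k$ consecutive updates of error at most $c_0$ force $\omega(V_k,2^{-j})\ge c_0$ for $1\le j\le k/(3\ell)$.

For the next lemma, consider three actions $u\in\{1,2,3\}$ and replace $\lambda a^2$ in Definition 2.1 by a cost $d_u$. Take $d=(0,0,1)$ in Setting I and $d=(0,0,0)$ in Setting II.

**Lemma A.4 (Deterministic implementation).** For critics bounded by $C$, some deterministic three-action fibered system runs $\mathcal R$. Its rewards are bounded by $2+\beta$, and the members' rewards differ by at most one.

*Proof of Theorem 3.1.* Divide all rewards, critics and BC weights by $\delta$. Then $\lambda=1$ in Setting I and $\lambda\in[0,1/\delta]$ in Setting II. Take the system of Lemma A.4 and the constant $c_0$ of Lemma A.3. It remains to make this system smooth. Let $\kappa\in(0,1)$ be small.

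**Smoothing in the state.** Extend its maps $f_u$ and rewards $r_u$ to $\mathbb R^3$ without enlarging their ranges. Convolve them with a narrow, symmetric, smooth probability kernel. The maps still take values in the cube, and the reward bounds persist. Symmetric convolution preserves affine functions, so nothing changes outside a set $\mathcal N$ of measure at most $\kappa$.

**Smoothing in the action.** Choose disjoint closed intervals $I_1,I_2,I_3\subset[-1,1]$ such that $|\lambda a^2-d_u|\le\kappa$ on $I_u$ for all admissible $\lambda$. They lie near $0$, except that $I_3$ lies near $1$ in Setting I.

Let $(\chi_u)$ be a smooth partition of unity with $\chi_u=1$ on $I_u$. Put $Q_0=(1+\beta)(2+\beta+C)$ and $P=4Q_0+2$. Let $p:\mathcal A\to[0,P]$ be smooth, equal to $P$ outside the intervals, and zero somewhere in each interval. Define

$$
f(s,a)=\sum_u\chi_u(a)f_u(s),\qquad r(s,a)=\sum_u\chi_u(a)r_u(s)-p(a)\mathbf 1 .
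$$

This is a smooth deterministic system.

**Comparing errors.** Let $u(a)=u$ on $I_u$, and $u(a)=1$ elsewhere. Fix $s\notin\mathcal N$, and let $Q_u,\Lambda_u$ be the quantities of the three-action system at $s$. Apart from the term $-p(a)\mathbf 1$, every $Q$-vector has norm at most $Q_0$. Hence, for all $a$,

$$
\|Q^V(s,a)-Q_{u(a)}\|\le2p(a),\qquad\Lambda(s,a)\le\Lambda_{u(a)}-p(a)/2+\kappa .
$$

Also $\sup_a\Lambda(s,a)\ge\max_u\Lambda_u-\kappa$.

Map the actor $\pi$ to three actions through $u(\cdot)$. If $\mathrm{gap}$ and $\mathrm{gap}'$ are the two actors' suboptimalities, these inequalities give

$$
\mathrm{gap}'+\tfrac12\mathbb E_\pi p\le\mathrm{gap}+2\kappa .
$$

The critic term of the error increases by at most $2\mathbb E_\pi p$. The three-action error therefore satisfies $e'(s)\le4e(s)+8\kappa$.

On $\mathcal N$ we have $e'\le C+3Q_0+1$. Thus, for small $\kappa$, an update of error at most $c_0/8$ in the smooth system gives an update of error at most $c_0$ in the three-action system, between the same critics. Lemma A.3 proves the roughness bound with $c=c_0/8$ and $L=3\ell$. Neither constant depends on $\delta$.

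**The range.** Under error-free updates from zero, the spread $\max_iV_i-\min_iV_i$ stays at most $1/(1-\gamma)$. Comparing an optimal action with an unpenalized action in $I_1$ gives

$$
\sup_s\|V'(s)\|\le3+\beta+\frac\beta{1-\gamma}+\gamma\sup_s\|V(s)\| .
$$

The iterates are therefore bounded by $(3+2\beta)/(1-\gamma)^2\le C$. ∎

### A.2 Proofs of Lemmas

#### A.2.1 Proof of Lemma A.1

Let $u_j=(0,1,j)^\top$ and $w_j=(1,j,j^2)^\top$. For a large integer $H$, put $W_j=I+Hw_ju_j^\top$. Its determinant is $1+H(j+j^3)\ne0$, so it preserves $\mathbb P$. It fixes $(1,0,0)^\top$, so it commutes with $\tau_h$.

Composition with $W_j$ sends the Fourier frequency $\nu\in\mathbb Z^3$ to

$$
W_j^\top\nu=\nu+H(w_j\cdot\nu)u_j .
$$

Any three of the $w_j$ are linearly independent. By compactness there is $\epsilon_1>0$ such that each $\nu\ne0$ satisfies $|w_j\cdot\nu|<\epsilon_1\|\nu\|$ for at most two indices $j$. Call $\nu$ *exceptional* for those indices.

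If $\nu$ is not exceptional for $j$, then $W_j^\top\nu$ makes an angle $O(1/(H\epsilon_1))$ with the line $\mathbb Ru_j$. These lines are distinct. For large $H$, the images of nonexceptional frequencies under different $W_j^\top$ are therefore disjoint.

Let $\phi\in L^2$ have mean zero. Write $\phi=\phi_j+\phi_j'$, where $\phi_j'$ contains the frequencies that are exceptional for $j$. The functions $\phi_j\circ W_j$ are orthogonal, and $\sum_j\|\phi_j'\|_2^2\le2\|\phi\|_2^2$. Thus

$$
\Big\|\sum_j\phi\circ W_j\Big\|_2\le(\sqrt m+\sqrt{2m})\|\phi\|_2\le\sqrt{6m}\,\|\phi\|_2 .
$$

Let $q=\mathbb P(E)$ and $Y=\sum_j\mathbf 1_E\circ W_j$. Taking $\phi=\mathbf 1_E-q$ gives $\mathbb EY=mq$ and $\mathbb EY^2\le m^2q^2+6mq$. By Cauchy–Schwarz,

$$
\mathbb P(Y>0)\ge\frac{mq}{mq+6}\ge\frac{24}{30}. \qquad∎
$$

#### A.2.2 Proof of Lemma A.2

Fix a shift $h'$ and let $E=\{g\ne g\circ\tau_{h'}\}$. Since $A_j$ commutes with $\tau_{h'}$,

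$$
\mathcal Rg(x)\oplus\mathcal Rg(\tau_{h'}x)=b(x)\oplus b(\tau_{h'}x)\oplus\bigoplus_j\xi_j(x)\mathbf 1_E(A_jx). \tag{3}
$$

Condition on $Zx$. This fixes everything on the right except $\xi$, which remains uniform. If some $A_jx$ lies in $E$, then (3) is a fair bit.

For $h'=1/2$ the two values of $b$ differ. So (3) is either a fair bit or equal to one, and $D_{\mathcal Rg}(1/2)\ge1/2$.

Now suppose $D_g(h)\ge1/4$ and take $h'=h/2$. The triangle inequality gives $\mathbb P(E)\ge1/8$. Since $Zx$ is uniform, Lemma A.1 gives $D_{\mathcal Rg}(h/2)\ge2/5$.

Finally, $D_{g'}\ge D_{\mathcal Rg}-1/8$ at every shift, which proves both claims. ∎

#### A.2.3 Proof of Lemma A.3

The threshold $\theta(x)$ is independent of $(A_jx)_j$. Each real number is at distance less than $\alpha$ from at most one of its $J$ values. With Markov's inequality for the errors, this gives

$$
\mathbb P(x\text{ is not }i\text{-good})\le\frac mJ+\frac{2\ell Nc_0}\varepsilon\le\frac1{16(m+1)}
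$$

for $2\ell\le i\le k$, once $c_0$ is small enough.

Let $g_i=\mathbf 1\{X_i\ge1/2\}$. Suppose that $x$ is $i$-good and every $A_jx$ is $(i-\ell)$-good. Then each $X_{i-\ell}(A_jx)$ lies outside $(1/8,7/8)$. The indicator in (2) therefore equals $g_{i-\ell}(A_jx)$, and $g_i(x)=\mathcal Rg_{i-\ell}(x)$. The $A_j$ preserve $\mathbb P$, so

$$
\mathbb P(g_i\ne\mathcal Rg_{i-\ell})\le1/16\qquad(3\ell\le i\le k).
$$

Lemma A.2 and induction on $j$ give $D_{g_i}(2^{-j})\ge1/4$ whenever $(j+2)\ell\le i\le k$.

Take $i=k$ and $1\le j\le k/(3\ell)$. With probability at least $1/8$, the points $x$ and $\tau_{2^{-j}}x$ are both $k$-good and have different values of $g_k$. Their values of $X_k$ then differ by at least $3/4$. Hence

$$
\omega(V_k,2^{-j})\ge\frac3{32N\,\mathrm{Lip}(X)} .
$$

Decrease $c_0$ to this number if necessary. ∎

#### A.2.4 Proof of Lemma A.4

Define vectors in $\mathbb R^M$ by

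$$
v_0=(0,1,\dots,1),\qquad v_1=\mathbf 1-v_0 .
$$

For $M=1$ these are $0$ and $1$. Both have the same standard deviation $\sigma\le1/2$, and $d_3=\min v_1$ in both settings. Below, implied constants depend only on $\gamma,\beta,C,\alpha$.

**Delays.** At a *delay state*, all actions have reward zero and the same successor. If the successor has value $U$, every action has value $G(U)=\Gamma(\gamma U)$. Induction gives

$$
G^i(U)=\gamma^i\big(U-i\beta\,\mathrm{std}(U)\mathbf 1\big).
$$

So $G^i$ is $\gamma^i(1+i\beta)$-Lipschitz, and errors of size $\varepsilon$ along a chain of delay states accumulate to $O(\varepsilon)$. Each fiber contains a *sink*, a delay state that is its own successor.

**A gate.** Fix a large integer $q$ and a threshold $\theta\in[1/4,3/4]$, and put $\eta=\gamma^q$. A gate has two input states, which may coincide.

- Action $u\in\{1,2\}$ leads through $q-1$ delay states to input $u$. Its reward is $r^{\rm go}=v_0+\beta\sigma(1+(q-1)\eta)\mathbf 1$.
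- Action $3$ leads to the sink. Its reward is $v_1+(\beta\sigma+\eta\theta)\mathbf 1$.

For large $q$ these rewards satisfy the stated bounds. Define

$$
X^{(q)}(U)=\eta^{-1}\min\Gamma\big(r^{\rm go}+\gamma G^{q-1}(U)\big).
$$

This function is $O(q)$-Lipschitz. Substituting $v_1=\mathbf 1-v_0$ gives

$$
X^{(q)}(v_0)=-\beta\sigma\le0,\qquad X^{(q)}(v_1)=1+\beta\sigma\ge1. \tag{4}
$$

Suppose the errors at the gate, its delay states and the sink are at most $\eta^2$ at times $k-2q,\dots,k$. Let $U_1,U_2$ be the values of the inputs at time $k-q$. The sink has value $O(q\eta^2)$ at time $k-1$. At update $k$ we therefore have

$$
\begin{aligned}
Q_u&=v_0+O(q\eta),&\Lambda_u&=\eta X^{(q)}(U_u)+O(\eta^2)\qquad(u=1,2),\\
Q_3&=v_1+O(q\eta),&\Lambda_3&=\eta\theta+O(q\eta^2).
\end{aligned}
$$

The actor's gap is at most $\eta^2$. It thus gives total probability at most $2\eta/\alpha$ to actions that are suboptimal by at least $\eta\alpha/2$. For large $q$, the value of the gate at time $k$ is

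$$
\begin{cases}
v_0+O(q\gamma^q)&\text{if }\max_uX^{(q)}(U_u)\ge\theta+\alpha,\\
v_1+O(q\gamma^q)&\text{if }\max_uX^{(q)}(U_u)\le\theta-\alpha.
\end{cases} \tag{5}
$$

**The circuit.** Use only the delays $q\in\{q_0,2q_0\}$, and take $\varepsilon=\gamma^{4q_0}$. Say that a vector $v_i+O(q_0\gamma^{q_0})$, with a fixed implied constant, *represents* the bit $i$. Since $q_0^2\gamma^{q_0}\to0$, (4) shows that for large $q_0$ both functions $X^{(q)}$ are at most $1/8$ on representations of $0$ and at least $7/8$ on representations of $1$.

By (5), a gate with $\theta=1/2$ computes NOR on represented bits. One such gate of delay $2q_0$ computes NOR, and two gates of delay $q_0$ in series compute OR with the same total delay. Layered circuits of OR and NOR compute every Boolean function.

Over each $x$, build a first layer with two kinds of states.

- For each $j$ there is a gate with delay $q_0$ and threshold $\theta(x)$. Both of its inputs are the state $(o,A_jx)$, where $o$ is the output state defined below.
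- For each bit $i$ among $b(x),\xi_1(x),\dots,\xi_m(x)$ there is a state whose actions all lead to the sink with reward $v_i+\beta\sigma\mathbf 1$. Its value represents $i$.

Follow this layer by a circuit of depth $\ell'\ge1$ that computes the left side of (2), and let $o$ be its output. Put $\ell=q_0+2q_0\ell'$ and $X_k(x)=X^{(q_0)}(V_k(o,x))$.

At a $k$-good point, (5) shows that first-layer gate $j$ represents the negation of $\mathbf 1\{X_{k-\ell}(A_jx)>\theta(x)\}$ at time $k-\ell+q_0$. Each subsequent layer is correct $2q_0$ updates after the previous one. All the errors used occur over $x$, at times between $k-\ell-2q_0>k-2\ell$ and $k$. The system therefore runs $\mathcal R$. ∎

### A.3 Proofs of Corollary 3.2 and Proposition 3.3

*Proof of Corollary 3.2.* By (1), choose $j\ge1$ with $\sup_{V\in\mathcal F}\omega(V,2^{-j})<c\delta$. Theorem 3.1 allows $k(\mathcal F)=Lj$. A $c\delta$-complete class would contain arbitrarily long sequences of accurate updates, so none exists. Part 1 is the case of a singleton class.

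A $K$-Lipschitz critic has $\omega(V,h)\le(K+2C\delta)h$, where the second term accounts for wrapping around. Along a line, a ReLU network has at most $(W+1)^D$ affine pieces, and each clipped output is monotone on each piece. Bounding its total variation gives

$$
\omega(V,h)\le2MC\delta\big((W+1)^D+1\big)h .
$$

Part 3 follows. ∎

*Proof of Proposition 3.3.* Let $f$ be $K$-Lipschitz in $s$, with $K\ge1$, and choose $\nu\in(0,1]$ with $\gamma K^\nu<1$. The Hölder seminorm satisfies

$$
[T^\circ V]_\nu\le K_r+\gamma K^\nu[V]_\nu,
$$

where $K_r$ depends only on $r$ and $\beta$. Sufficiently large bounds on $\|V\|_\infty$ and $[V]_\nu$ thus define an invariant set that is closed in the uniform norm. Banach's theorem gives the fixed point.

For part 2, give every member the optimal value function for $r_1$, and use an optimal policy. Every $Q_i^V$ is within $(1+\beta)\delta'$ of the optimal action value. The critic term is at most $(1+\beta)\delta'$, and the actor's gap is at most $\lambda+2(1+\beta)\delta'$. ∎

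### A.4 Proof of Theorem 3.4

**Part 1.** Let every $f_j$ be $K$-Lipschitz, with $K\ge1$. For $|V|\le V_{\max}$ we have $|TV|\le V_{\max}$ and

$$
[TV]_\nu\le K'+\gamma\,\mathrm{Lip}(B)K^\nu[V]_\nu,
$$

with $K'$ independent of $V$. If $\gamma\,\mathrm{Lip}(B)<1$, argue as in Proposition 3.3. At equality, apply that argument to $(1-\varepsilon')T$, which differs from $T$ by at most $\varepsilon'V_{\max}$.

**Part 2.** A *gadget* is a finite layered MDP, possibly terminating, with backup $B$. Each layer moves to the layer below it. The lowest layer moves to two ports with given values $z,z'$, and the top layer has two output states.

**Lemma A.5 (Universality).** If $\gamma\,\mathrm{Lip}(B)>1$, there are $R,\rho>0$ with the following property. For finitely many continuous functions $F:\mathbb R\to[0,1]$ and any $\vartheta>0$, there are gadgets of a common depth, with rewards in $[-R,R]$, whose exact outputs $h,h'$ satisfy

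$$
\Big|\frac{h-h'}\rho-F\Big(\frac{z-z'}\rho\Big)\Big|\le\vartheta\qquad\text{for all }|z|,|z'|\le\frac R{1-\gamma}.
$$

Assume the lemma and take $\vartheta=1/(16m)$. Each fiber has output states $o^+,o^-$, and $X$ is the difference of their values divided by $\rho$. We build two stages over $x$.

In the first stage, gadget $j$ has ports $(o^\pm,A_jx)$. Its function $F$ is zero up to $\theta(x)-\alpha$ and one from $\theta(x)+\alpha$ on. Let $h_j,h_j'$ be its outputs.

The second stage is one gadget with outputs $o^\pm$. Its ports have values $\sum_j\xi_jh_j/m$ and $\sum_j\xi_jh_j'/m$, which are realized by random transitions. Its function $F$ equals $b(x)\oplus(i\bmod2)$ within distance $1/(4m)$ of $i/m$, for $0\le i\le m$.

Only finitely many gadgets occur, and we pad them to a common shape. By uniform continuity of $B$ on bounded sets, small enough pointwise errors keep each gadget accurate to within $2\vartheta$. The system therefore runs $\mathcal R$, and Lemma A.3 applies.

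Smooth the maps, probabilities and rewards in the state as in Section A.1. This changes each update error by at most $2\kappa V_{\max}$, which proves the roughness bound. The proof of Corollary 3.2 is unchanged. ∎

*Proof of Lemma A.5.*

**An expanding direction.** Let $\widetilde B$ be the convolution of $B$ with a smooth probability kernel supported in $[-1,1]^{\mathcal A}$. For a narrow enough kernel, $\gamma\,\mathrm{Lip}(\widetilde B)>1$. Hence some $q^*$ satisfies

$$
\mu:=\gamma\|\nabla\widetilde B(q^*)\|_1>1 .
$$

The partial derivatives sum to one. Let $\mathcal A_-$ index the negative ones at $q^*$, and define

$$
\varphi(t)=\widetilde B(q^*+\gamma t\mathbf 1_{\mathcal A_-})-\widetilde B(q^*),\qquad\psi(t)=\gamma t+\varphi(-t)-\varphi(t).
$$

Then $\varphi'(0)<0$, $\psi(0)=0$ and $\psi'(0)=\mu$.

The function $\varphi$ grows at most linearly and is bounded below on $t\ge0$. Since $\varphi'(0)<0$, it is not a polynomial. Choose $t_0$ such that it is not a polynomial on $[-t_0,t_0]$, and put $R=\|q^*\|+|\widetilde B(q^*)|+t_0+1$.

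**Realizable functions.** A *mixture* is a nonnegative combination of total weight at most one. Let $\mathcal G_0$ be the mixtures of $z$ and $z'$. Let $\mathcal G_{n+1}$ be the uniform closure, on $[-V_{\max},V_{\max}]^2$, of the mixtures of functions

$$
B\big((r_a+\gamma h_a)_a\big),\qquad|r_a|\le R,\quad h_a\in\mathcal G_n .
$$

By induction, every element of $\mathcal G_n$ is a uniform limit of mixtures of layer-$n$ values of finite layered MDPs.

If $h\in\mathcal G_n$, then $\gamma h\in\mathcal G_{n+1}$. Approximating the convolution by finite mixtures and using shift equivariance also gives

$$
\gamma h+\varphi(t+h'-h)\in\mathcal G_{n+1}\qquad(h,h'\in\mathcal G_n,\ |t|\le t_0). \tag{6}
$$

Let $\mathcal D_n=\mathcal G_n-\mathcal G_n$. Apply (6) with $t=0$ to $(h,h')$ and to $(h',h)$, and subtract. This shows that $\psi\circ\mathcal D_n\subset\mathcal D_{n+1}$.

**Density.** By (6), the span of $\mathcal G_1$ contains $\varphi(t+w(z-z'))$ for $w\in[0,1]$ and $|t|\le t_0$. Forward difference quotients at $w=0$ put $\varphi^{(i)}(t)(z-z')^i$ in its closure. For each $i$, some such $t$ has $\varphi^{(i)}(t)\ne0$. By Weierstrass' theorem, the closed span contains every continuous function of $z-z'$.

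**Amplification.** Let $\Psi_n(y)=\psi^{\circ n}(\mu^{-n}y)$. Choose $K_\psi$ and then a small $y_0>0$ such that

$$
|\log(\psi'(t)/\mu)|\le K_\psi|t|\ \text{ for }|t|\le2y_0,\qquad\frac{2K_\psi y_0}{\mu-1}\le\log2 .
$$

We claim that $\Psi_n'\in[1/2,2]$ on $[-y_0,y_0]$ for all $n$. If this holds for all $i<n$, then

$$
|\psi^{\circ i}(\mu^{-n}y)|=|\Psi_i(\mu^{i-n}y)|\le2\mu^{i-n}y_0 .
$$

The chain rule gives $|\log\Psi_n'(y)|\le2K_\psi y_0\sum_{i<n}\mu^{i-n}\le\log2$, which proves the claim.

By Arzelà–Ascoli, a subsequence of $\Psi_n$ converges uniformly to a function $\Psi$ with $\Psi(0)=0$ and slopes in $[1/2,2]$. Put $\rho=\gamma y_0/4$.

Given $F$, choose $\phi$ in the span of $\mathcal G_1$ uniformly close to

$$
\Psi^{-1}\Big(\frac{y_0}4F\Big(\frac{z-z'}\rho\Big)\Big)\in[0,y_0/2].
$$

For all large $n$ we have $\mu^{-n}\phi\in\mathcal D_1$, and hence $\Psi_n\circ\phi\in\mathcal D_{n+1}$. For large $n$ in the subsequence, $\gamma\Psi_n\circ\phi$ approximates $\rho F((z-z')/\rho)$ as closely as desired. One $n$ serves all the given functions $F$.

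Write $\Psi_n\circ\phi$ as a difference of two elements of $\mathcal G_{n+1}$, and approximate each by a finite mixture. Add a top layer of two zero-reward states whose actions all lead to these respective mixtures. The two states supply the factor $\gamma$ and are the required outputs. ∎
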